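\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E\,}
\newcommand{\PP}{\mathbf P}
\newcommand{\DD}{\mathbb D}
\newcommand{\BB}{\mathbb B}
\newcommand{\CC}{\mathbb C}
\newcommand{\II}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cx}{\preceq_{\rm cx}}
\newcommand{\HS}{{\rm HS}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[The Koml\'os--Major--Tusn\'ady rate in Hilbert space]
{Necessary and sufficient conditions for the
Koml\'os--Major--Tusn\'ady rate $o(n^{1/\gamma})$ in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_n$ be the sum of $n$ independent copies of a centered vector $Z$
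with covariance operator $\DD$ in a separable Hilbert space, and let
$\gamma>2$. We prove that $S_n$ can be approximated by the corresponding
Gaussian random walk with almost sure error $o(n^{1/\gamma})$ if and only
if $\E\|Z\|^\gamma<\infty$ and each $S_n$, taken separately, is within
$o(n^{1/\gamma})$ in probability of a vector which is subgaussian with
respect to a fixed multiple of $n\DD$. Nothing is assumed about the
eigenvalues of $\DD$. The proof rests on a moment inequality and a tail
inequality of Sakhanenko's type, both free of the dimension and of
logarithmic factors.
\end{abstract}

\maketitle

\section{Introduction}

This paper determines which distributions in Hilbert space admit strong
Gaussian approximation with the rate $o(n^{1/\gamma})$, $\gamma>2$. In
finite dimension the answer is a moment condition. G\"otze and Zaitsev
\cite{GZ} showed that in infinite dimension no moment condition suffices,
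and gave upper and lower bounds in terms of the eigenvalues of the
covariance operator. We find the missing condition. It concerns one sum
at a time, and it asks only for a one-sided comparison with the
Gaussian law.

We begin with notation. Let $\mathbf H$ be a real separable Hilbert space.
For a random vector $\xi$ put $\|\xi\|_p=(\E\|\xi\|^p)^{1/p}$. The infimum
of $\|\xi-\eta\|_2$ over all couplings is denoted by $W_2(\xi,\eta)$. The
sign $\preceq$ is the usual order on symmetric operators, and $\II$ is the
identity. The relation $a\ll_t b$ means $a\le c(t)\,b$, and
$a\asymp_t b$ means $a\ll_t b\ll_t a$.

Throughout, $Z$ is an $\mathbf H$-valued vector with $\E Z=0$ and
$\E\|Z\|^2<\infty$. Its covariance operator $\DD$ has eigenvalues
$\sigma_1^2\ge\sigma_2^2\ge\dots$. As in \cite{GZ}, a \emph{construction}
is a joint realization of independent copies $X_j$ of $Z$ and of
independent centered Gaussian vectors $Y_j$ with covariance $\DD$. We put
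$$
S_n=\sum_{j\le n}X_j,\qquad T_n=\sum_{j\le n}Y_j,\qquad
\Delta_n=\max_{k\le n}\|S_k-T_k\|.
$$

Suppose first that $\dim\mathbf H<\infty$. A construction with
$\Delta_n=o(n^{1/\gamma})$ a.s.\ then exists exactly when
$\E\|Z\|^\gamma<\infty$. This is due to Koml\'os, Major and Tusn\'ady
\cite{KMT} and Major \cite{Ma} on the line, and to Einmahl \cite{Ei} in
$\mathbf R^d$. On the line, Sakhanenko \cite{S1} proved the inequality
$\E\Delta_n^\gamma\ll_\gamma n\,\E|Z|^\gamma$. It was carried over to
$\mathbf R^d$ in \cite{GZ2}, with a constant depending on $d$ and
$\sigma_1/\sigma_d$.

We call a random vector $A$ \emph{$\BB$-subgaussian} if
$$
\E e^{\langle y,A\rangle}\le e^{\langle\BB y,y\rangle/2}
\quad\text{for all }y.
$$
Such a vector is centered. For example, $T_n$ is $n\DD$-subgaussian. Our
main result is the following criterion.

\begin{theorem}\label{t1}
Let $\gamma>2$. The following statements are equivalent.
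\begin{itemize}
\item[(a)] There exists a construction such that
$\Delta_n=o(n^{1/\gamma})$ almost surely.
\item[(b)] There exist constructions, one for each $n$, such that
$\E\Delta_n^\gamma=o(n)$.
\item[(c)] $\E\|Z\|^\gamma<\infty$ and $W_2(S_n,T_n)=o(n^{1/\gamma})$.
\item[(d)] $\E\|Z\|^\gamma<\infty$ and, for some $K<\infty$, each $S_n$
can be coupled with a $Kn\DD$-subgaussian vector $A_n$ so that
$\|S_n-A_n\|=o(n^{1/\gamma})$ in probability.
\end{itemize}
The equivalence remains true if $o$ is replaced by $O$ throughout.
\end{theorem}

Theorem~\ref{t1} follows from two inequalities for fixed $n$. Put
$$
e(\xi;\BB)=\inf\bigl\{\|\xi-A\|_2:\ A\text{ is $\BB$-subgaussian}\bigr\},
$$
where $A$ may be defined on an extension of the probability space. For
parameters $K\ge1$ and $2\le\gamma\le q<\infty$, set
\begin{gather*}
e_n=e(S_n;Kn\DD),\qquad \rho_n=\max_{k\le n}\,(n/k)^{1/q}\,e_k,\\
L_\gamma(n,x)=n\,\E\min\bigl\{\|Z/x\|^\gamma,\|Z/x\|^q\bigr\},\qquad x>0 .
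\end{gather*}

\begin{theorem}\label{t2}
If $x\ge\rho_n$ and $L_\gamma(n,x)\le1$, then there exists a construction
such that $\E\Delta_n^\gamma\ll_{q,K}x^\gamma$. In particular, there exists
a construction such that
\begin{equation}\label{sak}
\E\Delta_n^\gamma\ll_{q,K}n\,\E\|Z\|^\gamma+\rho_n^\gamma .
\end{equation}
\end{theorem}

\begin{theorem}\label{t3}
There is $c=c(q,K)$ such that, for any $n$ and any fixed $x\ge\rho_n$,
there exists a construction with
\begin{equation}\label{tail}
\PP\{\Delta_n>c\,x\}\ll_{q,K}L_2(n,x)\le n\,\E\|Z\|^\gamma/x^\gamma .
\end{equation}
\end{theorem}

\begin{remark}
Every construction satisfies $e_n\le W_2(S_n,T_n)\le\|\Delta_n\|_\gamma$.
Taking $q=\gamma$ in \eqref{sak}, we obtain, for every distribution,
$$
\E\|Z\|^\gamma+\sup_n\frac{\inf\E\Delta_n^\gamma}{n}
\ \asymp_{\gamma,K}\ \E\|Z\|^\gamma+\sup_n\frac{e_n^\gamma}{n},
$$
where the infimum is over all constructions. Likewise, if
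$\E\|Z\|^\gamma<\infty$ and $e_n$ has order $n^\alpha$ with
$\alpha\ge1/\gamma$, then $\inf\E\Delta_n^\gamma$ has exact order
$n^{\alpha\gamma}$.
\end{remark}

\begin{remark}
The constants depend on $q$, so the theorems concern power rates and do not
give the rate $O(\log n)$. Also, conditions (c) and (d) involve the laws
of the sums $S_n$. In Section~3 we make them explicit for some classes of
distributions.
\end{remark}

Earlier bounds in infinite dimension were sufficient conditions, sharp
in some cases over a class of distributions. Those of \cite{GZ} come from
projection on $\mathbf R^d$, and have the optimal order when the
eigenvalues decrease very slowly. The projection method is applied to
dependent vectors in \cite{LWXX}. Sakhanenko \cite{S2} proved the bound
$n\,\E\|Z\|^\gamma/x^\gamma$ for $2\le\gamma\le3$, with the error measured
by its largest coordinate. Theorem~\ref{t3} gives this bound in the
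Hilbert norm and for all $\gamma$, once $x\ge\rho_n$. The closest recent
result is that of Fang, Su, Wang and Wang \cite{FSWW}. It is a
dimension-free bound for $\|\Delta_n\|_4$ of order $n^{1/4}\log n$, in
terms of the trace of the square root of a fourth moment operator. Upper
bounds for $W_2(S_n,T_n)$ are given in \cite{Zh,EMZ,FSWW,Ru}. Under the
corresponding moment condition, Theorem~\ref{t1} turns any such bound of
order $n^{1/\gamma}$ into an almost sure invariance principle of the same
order. In form, the equivalence of (a) and (d) resembles the reductions of
almost sure statements to statements in probability in \cite{dA,LT}.

The proof uses the subgaussian comparison theorem of Talagrand, in the
form given by van Handel \cite{vH}, and the martingale coupling of Hua,
Song and Tudose \cite{HST}. The averaging of random covariances is taken
from \cite{EMZ}. Smoothing by summands which have already been replaced
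appears in \cite{Zh}, and the score form of F\"ollmer's coupling appears
in \cite{FSWW}. Lemma~\ref{rd} is the optimality condition of Shannon's
rate distortion problem. The conditioning on random subsets in
Lemma~\ref{smtail} is a version of correlation rounding, see \cite{RT}.
The main new steps are Lemmas~\ref{tree}, \ref{sum}, \ref{main} and
\ref{smtail}.

In Section~3 we show that the lower bound of \cite{GZ} has the correct
order for polynomially decreasing eigenvalues. We also give two vectors
with the same covariance, the same norm and the same coordinate
distributions, but with different rates.

\section{Proofs}

In Lemmas \ref{elem}--\ref{smtail} all spaces are finite dimensional and
Euclidean, and no constant depends on the dimension. Constants may depend
on $q$ and $K$. The symbol $\Gamma(\BB)$ denotes a centered Gaussian vector
with covariance $\BB$, independent of the other terms of a formula. We
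write $\cx$ for the convex order and $D(\cdot\,|\,\cdot)$ for relative
entropy. Couplings are combined by the usual gluing lemma. Put
$$
\mathcal W(\xi;a)=W_2\bigl(\xi+\Gamma(a\II),\,\Gamma(\cov\xi+a\II)\bigr).
$$
This quantity decreases in $a$. It is subadditive over independent
summands, since they can be replaced one at a time.

We use Rosenthal's inequality in Hilbert space. We also use Stein's
inequality \cite{St}: for increasing $\sigma$-fields $\mathcal F_\ell$ and
$p\ge2$,
\begin{equation}\label{stein}
\Bigl\|\Bigl(\sum_\ell\|\E(f_\ell|\mathcal F_\ell)\|^2\Bigr)^{1/2}\Bigr\|_p
\ll_p\Bigl\|\Bigl(\sum_\ell\|f_\ell\|^2\Bigr)^{1/2}\Bigr\|_p .
\end{equation}
For positive definite operators we have (see \cite{EMZ})
\begin{equation}\label{root}
\|\BB^{1/2}-\mathbb A^{1/2}\|_\HS\le\|(\BB-\mathbb A)\,\mathbb A^{-1/2}\|_\HS .
\end{equation}
Indeed, with $R=\BB^{1/2}-\mathbb A^{1/2}$, the operator on the right is
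$R+\BB^{1/2}R\,\mathbb A^{-1/2}$, and its scalar product with $R$ is at
least $\|R\|_\HS^2$.

\begin{lemma}\label{elem}
Let $\xi$ and $\eta$ be centered.
\begin{itemize}
\item[(i)] In the definition of $e(\xi;\BB)$ one may take $A$ to be a
function of $\xi$. If $\eta\cx\xi$, then $e(\eta;\BB)\le e(\xi;\BB)$.
Moreover, $e(\xi;\cov\xi+a\II)\le\mathcal W(\xi;a)$.
\item[(ii)] If $\xi$ and $\eta$ take values in orthogonal subspaces, then
$$e^2(\xi+\eta;2a\II)\le e^2(\xi;a\II)+e^2(\eta;a\II).$$
If they are also independent, then $2a$ may be replaced by $a$.
\item[(iii)] For sums of i.i.d.\ vectors and $r\le k$, we have
$e^2(S_r;\BB)\le(2r/k)\,e^2(S_k;\BB)$.
\end{itemize}
\end{lemma}

\begin{proof}
A conditional expectation of a $\BB$-subgaussian vector is
$\BB$-subgaussian. Together with Strassen's theorem on martingale
couplings, this gives (i). Statement (ii) follows from the Cauchy--Schwarz
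inequality, or from independence. For (iii), condition $S_k-A$ on each of
$\lfloor k/r\rfloor$ disjoint groups of $r$ summands and use Bessel's
inequality.
\end{proof}

\begin{lemma}\label{cat}
There is an absolute constant $c_0$ with the following property. Let $\xi$
be finitely valued and $\kappa\II$-subgaussian, and let $a=c_0\kappa$.
Then one can realize
$$
\xi+G'=G+V^{1/2}g,\qquad 0\preceq V\preceq a\II,\qquad \E V=\cov\xi,
$$
where $G$ and $G'$ have the law $N(0,a\II)$, the vector $G'$ is
independent of $\xi$, and $g$ is a standard Gaussian vector independent
of $(G,V)$.
\end{lemma}

\begin{proof}
By scaling, let $a=1$. For a suitable $c_0$ we have $2\xi\cx G$, by
\cite[Theorem 1.1]{vH}. By \cite[Proposition 3.3]{HST}, there is then a
coupling with $\E(G|\xi)=\xi$ in which the conditional laws of $G$ have
log-concave densities with respect to $N(0,\II)$. By Caffarelli's theorem
\cite{Ca}, these laws are $1$-Lipschitz images of $N(0,\II)$. It\^o's
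formula therefore gives $G-\xi=\int_0^1H_t\,dB_t$, where $B$ is a Brownian
motion independent of $\xi$ and $H_tH_t^*\preceq\II$. Put
$V=\II-\int_0^1H_tH_t^*\,dt$ and $G'=G-\xi+V^{1/2}g$, with an independent
$g$. Then
\begin{align*}
\E\bigl(e^{i\langle y,G'\rangle}\,|\,\xi\bigr)
&=e^{-\|y\|^2/2}\,
\E\Bigl(e^{i\langle y,G-\xi\rangle+\frac12\int_0^1\|H_t^*y\|^2dt}\,\Big|\,\xi\Bigr)
=e^{-\|y\|^2/2}.
\end{align*}
The value of $\E V$ follows by comparing covariances.
\end{proof}

\begin{lemma}\label{rd}
Let $\eta$ be centered and finitely valued, and let $\kappa>0$. There is a
finitely valued random variable $U$, on an extension of the probability
space, such that $m=\E(\eta|U)$ satisfies
$\|m\|_2\le2\,e(\eta;\kappa\II)$ and $\eta-m$ is $4\kappa\II$-subgaussian
conditionally on $U$.
\end{lemma}

\begin{proof}
Write $m(\nu)$ for the mean of a law $\nu$. By the variational formula for
entropy, the centered version of $\nu$ is $a\II$-subgaussian if and only if
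\begin{equation}\label{gibbs}
\|m(\pi)-m(\nu)\|^2\le2a\,D(\pi|\nu)\quad\text{for all }\pi .
\end{equation}
Let $\nu_0$ be the law of $\eta$. Among all representations of $\nu_0$ as a
mixture of laws $\nu$, choose one which maximizes the average of
$\|m(\nu)\|^2-8\kappa D(\nu|\nu_0)$. By compactness and Carath\'eodory's
theorem, there is such a representation with finitely many components. Let
$U$ be the index of the component.

Let $\nu$ be a component, and let $\pi$ be carried by its support. For small
$s$ we can split $\nu=s\pi+(1-s)\pi_s$. Maximality gives
$$
s\|m(\pi)-m(\nu)\|^2\le8\kappa\bigl(sD(\pi|\nu)+(1-s)D(\pi_s|\nu)\bigr).
$$
Since $D(\pi_s|\nu)=O(s^2)$, we obtain \eqref{gibbs} with $a=4\kappa$.

Let $\mathcal I$ be the average of $D(\nu|\nu_0)$. Comparison with the
trivial mixture gives $8\kappa\mathcal I\le\|m\|_2^2$. If $A$ is a
$\kappa\II$-subgaussian function of $\eta$, then \eqref{gibbs} gives
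$\|\E(A|U)\|_2^2\le2\kappa\mathcal I$. Hence
$\|m\|_2\le\|\eta-A\|_2+\|m\|_2/2$.
\end{proof}

By a \emph{tree} we mean a family of centered square integrable vectors
$\xi_\omega$, indexed by the vertices of the infinite binary tree with root
$o$, such that vectors of the same depth $|\omega|$ are independent and
each vector is the sum of its two children. Put
$$
\varepsilon_u^2(\xi;K)=2^{-u}\sum_{|\omega|=u}e^2(\xi_\omega;K2^{-u}\II).
$$
The next lemma passes from subgaussian to Gaussian approximation.

\begin{lemma}\label{tree}
For every tree and every $u\ge0$,
$$
\Bigl(2^{-u}\sum_{|\omega|=u}\mathcal W^2(\xi_\omega;2^{-u}/4)\Bigr)^{1/2}
\ll_K\sum_{u'\ge u}\varepsilon_{u'}(\xi;K).
$$
\end{lemma}

\begin{proof}
Put $a=4c_0K$. We first show that
\begin{equation}\label{tr0}
\mathcal W(\xi_o;2a)\ll\sum_{u\ge0}\varepsilon_u(\xi;K).
\end{equation}
Fix a large depth $N$. We may assume that the vectors of depth $N$ are
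finitely valued. Indeed, we can replace them by conditional expectations
on finite partitions, use Lemma~\ref{elem}(i) and pass to the limit.

Put $m_\omega=\xi_\omega$ for $|\omega|=N$. For $|\omega|=u<N$, let
$\eta_\omega$ be the sum of the vectors $m$ at the two children of
$\omega$. Apply Lemma~\ref{rd} to $\eta_\omega$ with $\kappa=K2^{-u}$, using
independent randomizations, to obtain $U_\omega$ and $m_\omega$. By
induction, $\eta_\omega\cx\xi_\omega$. Hence
\begin{equation}\label{msize}
\|m_\omega\|_2\le2\,e(\xi_\omega;K2^{-u}\II).
\end{equation}

Fix $u<N$; the sums in this paragraph are over $|\omega|=u$. Conditionally
on $U_\omega$, apply Lemma~\ref{cat} to $\eta_\omega-m_\omega$. This gives
independent triples $(U_\omega,G_\omega,V_\omega)$, where
$0\preceq V_\omega\preceq a2^{-u}\II$ and $G_\omega\sim N(0,a2^{-u}\II)$
is independent of $U_\omega$. Put $V=\sum V_\omega$. The vector
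$\sum\eta_\omega+\Gamma(2a\II)$ has the same law as
$$
\sum m_\omega+\sum G_\omega+(a\II+V)^{1/2}g,
$$
where $g$ is an independent standard Gaussian vector. If we replace $V$ by
$\E V=\sum(\cov\eta_\omega-\cov m_\omega)$, we get a vector distributed as
$\sum m_\omega+\Gamma(2a\II+\E V)$. By \eqref{root}, the squared cost of
this replacement is at most
$$
a^{-1}\sum\E\tr V_\omega^2\le2^{-u}\tr\E V\le2^{-u}\sum\|\eta_\omega\|_2^2 .
$$
By \eqref{msize}, this is at most $8\varepsilon_{u+1}^2$ if $u<N-1$. For
$u=N-1$ it equals $2^{1-N}\|\xi_o\|_2^2$.

Make these replacements for $u=N-1,\dots,0$. Then replace $m_o$ by
$\Gamma(\cov m_o)$, at a cost of at most $4\varepsilon_0$. Letting
$N\to\infty$ proves \eqref{tr0}.

Finally, choose $u_0$ with $2a2^{-u_0}\le1/4$. For $|\omega|=u$, the
quantity $\mathcal W(\xi_\omega;2^{-u}/4)$ is at most the sum of
$\mathcal W(\xi_{\omega'};2a2^{-u-u_0})$ over the descendants $\omega'$ of
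depth $u+u_0$. Apply \eqref{tr0} to the rescaled subtrees with roots
$\omega'$, and use Minkowski's inequality.
\end{proof}

A vector made of $r$ dependent $\II$-subgaussian components may be no
better than $r\II$-subgaussian. For trees, Lemma~\ref{tree} allows us to
restore the subgaussian constant each time two components are joined.

\begin{lemma}\label{sum}
Let a tree $\xi$ take values in a finite orthogonal sum
$\bigoplus_{r\ge1}E_r$, with components $\xi^r$, and let $u_r$ be integers.
Suppose that, whenever $|\omega|=u$, the projection of $\xi_\omega$ on
$\bigoplus_{r:\,u_r\ge u}E_r$ has covariance $\preceq2^{-u}\II/4$. Put
$\varepsilon_{u,r}=\varepsilon_u(\xi^r;K)$ for $u\le u_r$, and
$\varepsilon_{u,r}=2^{-u/2}\|\xi^r_o\|_2$ for $u>u_r$. Then, for
$0<\delta<1/2$,
$$
\mathcal W^2(\xi_o;1/4)\ll_{K,\delta}
\sum_{r\ge1}r^{c(\delta)}\sum_{u\ge0}4^{\delta u}\varepsilon_{u,r}^2 .
$$
\end{lemma}

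\begin{proof}
For a set $R$ of indices, let $\xi^R$ be the corresponding projection and
let $R_u=\{r\in R:u_r\ge u\}$. Put
\begin{gather*}
\alpha_u^2(R;K)=\varepsilon_u^2(\xi^{R_u};K)
+2^{-u}\|\xi_o^{R\setminus R_u}\|_2^2,\\
\mathcal N(R;K)=\sum_u4^{\delta u}\alpha_u^2(R;K).
\end{gather*}
Approximating the components outside $R_{u'}$ by zero, we see that
$\varepsilon_{u'}(\xi^{R'};K)\le\alpha_{u'}(R;K)$ for all $R'\subset R$. By
the covariance assumption, Lemma~\ref{elem}(i) and Lemma~\ref{tree},
$$
\varepsilon_u(\xi^{R_u};1)\ll_K\sum_{u'\ge u}\alpha_{u'}(R;K).
$$
Young's inequality gives $\mathcal N(R;1)\ll_{K,\delta}\mathcal N(R;K)$.
Use this with $K=2$, together with Lemma~\ref{elem}(ii). For disjoint $R$
and $R'$ we obtain
$$
\mathcal N(R\cup R';1)\le C(\delta)\,\bigl(\mathcal N(R;1)+\mathcal N(R';1)\bigr).
$$
The positive integers have a binary prefix code in which the word for $r$
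has length at most $2\log_2r+1$. Split the set $R$ of all indices according
to this code. We get
$\mathcal N(R;1)\ll\sum_rr^{c(\delta)}\mathcal N(\{r\};K)$. Finally,
$\mathcal W^2(\xi_o;1/4)\ll\mathcal N(R;1)$ by Lemma~\ref{tree}.
\end{proof}

\begin{lemma}\label{fisher}
Let $\Sigma\succeq\kappa\II$, and let $f$ be the density of
$Y=Y_0+\Gamma(\Sigma/2)$. Then
$$
\|\nabla\log f(Y)+\Sigma^{-1}Y\|_2\ll\kappa^{-1}\,
W_2\bigl(Y_0,\Gamma(\Sigma/2)\bigr).
$$
\end{lemma}

\begin{proof}
The map $\Sigma^{-1/2}$ reduces the statement to $\Sigma=\II$, where it is
a standard property of the Ornstein--Uhlenbeck semigroup \cite{BGL}.
Namely, the relative entropy at time $t$ is at most $W_2^2/(4t)$. Its
derivative is minus the relative Fisher information, which decreases in
$t$. So the Fisher information at time $2t$ is at most $W_2^2/(4t^2)$.
\end{proof}

We identify a path in $\mathbf R^d$ with the array $y=(y_1,\dots,y_n)$ of
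its steps. The Euclidean norm of an array is $\|y\|$, and
$\|y\|_*=\max_k\|y_1+\dots+y_k\|$. The next lemma is the basic coupling.
The proof of Theorem~\ref{t3} needs it for summands with different
distributions.

\begin{lemma}\label{main}
Let $2\le\gamma\le q$, let $\BB$ be positive definite, and let
$\xi_1,\dots,\xi_n$ be independent centered vectors with
$\cov\xi_i\preceq\BB/4$. Suppose that, for some $w>0$,
\begin{gather}
\tr\BB\le w^2n^{-2/q},\qquad
\max_i\,n\,\E\min\bigl\{\|\xi_i/w\|^\gamma,\|\xi_i/w\|^q\bigr\}\le1,\label{M}\\
e^2\Bigl(\sum_{i\in J}\xi_i;Kk\BB\Bigr)\le\frac{|J|}k\,w^2\Bigl(\frac kn\Bigr)^{2/q}
\quad\text{whenever }|J|\le k\le n.\label{H}
\end{gather}
Then the path $\mathbf Y$ with independent steps
$\xi_i+\Gamma(\BB-\cov\xi_i)$ can be coupled with the path $\mathbf T$ with
independent steps $\Gamma(\BB)$ so that
$\E\|\mathbf Y-\mathbf T\|_*^\gamma\ll_{q,K}w^\gamma$.
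\end{lemma}

\begin{proof}
Adding zero summands and doubling $w$, we may assume that $n=2^N$. Put
$$
\delta=\frac1{2q},\qquad\theta=1-\delta,\qquad p=4q,\qquad
\beta_j=w\,2^{(j-N)/q}.
$$
It follows from \eqref{M} that, for $0\le j\le N$,
\begin{equation}\label{mom}
\begin{aligned}
2^j\,\E\|\xi_i\|^2\one\{\|\xi_i\|>\beta_j\}&\le2\beta_j^2,\\
2^j\,\E\|\xi_i\|^p\one\{\|\xi_i\|\le\beta_j\}&\le\beta_j^p .
\end{aligned}
\end{equation}
For $0\le j\le N$, let $\mathsf E_j$ be the operator which averages an
array over the dyadic blocks of length $2^j$. Put $\mathsf E_j=\II$ for
$j<0$ and $\mathsf E_j=0$ for $j>N$. A \emph{Haar functional of order}
$j<N$ is
$$
\chi(y)=\BB^{1/2}\Bigl(\sum_{i\in I'}y_i-\sum_{i\in I''}y_i\Bigr),
$$
where $I'$ and $I''$ are the halves of a dyadic block $I$ of length
$2^{j+1}$. For $j=N$ we put $I=\{1,\dots,n\}$ and
$\chi(y)=\BB^{1/2}\sum_iy_i$. Since
$y=\sum_{j=0}^N(\mathsf E_j-\mathsf E_{j+1})y$, we have
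\begin{equation}\label{haar}
\|\BB^{1/2}y\|_*\le\sum_{j=0}^N\ \max_{\chi\text{ of order }j}\|\chi(y)\| .
\end{equation}

\emph{Step 1. Spreading the large summands in time.}
Let $X$ be the array $(\BB^{-1/2}\xi_i)$. Let $X^{(j)}_i$ be the centered
version of $X_i\one\{\|\xi_i\|\le\beta_j\}$, and put $X^{(N+1)}=X$. For a
set $A$ of indices put
$$
\widehat X^A=\sum_{j=0}^N(\mathsf E_j-\mathsf E_{j+1})(X^{(j)}\one_A).
$$
Then $\chi(\widehat X^A)=\chi(X^{(j)}\one_A)$ for $\chi$ of order $j$. We
omit $A$ when it is the set of all indices. Summation by parts gives
$$
X-\widehat X=\sum_{j=1}^{N+1}(\II-\mathsf E_j)(X^{(j)}-X^{(j-1)}).
$$
For $j\le N$, the partial sums of the $j$th term vanish at the ends of the
blocks of length $2^j$. Apply the inequalities of Doob and Rosenthal and
\eqref{mom} in each block. After multiplication by $\BB^{1/2}$, the norm
$\|\cdot\|_*$ of this term is $\ll2^{(N-j)/p}\beta_j$ in $L^p$. By
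\eqref{M}, that of the last term is $\ll w$ in $L^\gamma$. Hence
\begin{equation}\label{spread}
\E\|\BB^{1/2}(X-\widehat X)\|_*^\gamma\ll w^\gamma .
\end{equation}

\emph{Step 2. The coupling.}
Let $G$ be an array of independent vectors
$\Gamma(\II/2-\cov X_i)$. Let $g$ be an independent Gaussian array with
covariance $\II/2$. Put
$$
\zeta=\widehat X+G+g,\qquad v=\zeta-2g .
$$
We may take $\mathbf Y=\BB^{1/2}(X+G+g)$. By \eqref{spread}, it is enough
to couple $\zeta$ with a standard Gaussian array.

For $\ell\in\mathbf Z$, let $P_\ell$ be the spectral projection of
$\BB^{1/2}$ for the interval $(2^{-\theta(\ell+1)},2^{-\theta\ell}]$.
Define orthogonal projections on arrays by
$$
\Pi_s=\sum_\ell P_\ell\,\mathsf E_{s+\ell},\qquad s\in\mathbf Z .
$$
As $s$ grows they decrease from $\II$ to $0$, in finitely many steps. Write
$y_{[s]}=(\Pi_s-\Pi_{s+1})y$. Take independent standard Brownian bridges
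$b_s$ in the ranges of $\Pi_s-\Pi_{s+1}$, and put
$F_s(t)=t\zeta_{[s]}+b_s(t)$. Let $\mathcal F_{s,t}$ be generated by the
processes $F_{s'}$ with $s'>s$ and by $F_s(r)$, $r\le t$.

The Gaussian vector $2g_{[s]}-b_s(t)/(1-t)$ is uncorrelated with
$rg_{[s]}+b_s(r)$ for $r\le t$. It is therefore independent of
$\mathcal F_{s,t}$, and
$$
\E\Bigl(\frac{\zeta_{[s]}-F_s(t)}{1-t}\,\Big|\,\mathcal F_{s,t}\Bigr)
=\E(v_{[s]}|\mathcal F_{s,t}).
$$
The left-hand side is the drift of $F_s$ in this filtration. By L\'evy's
characterization, $F_s(t)-\int_0^t\E(v_{[s]}|\mathcal F_{s,r})\,dr$ is a
Brownian motion independent of $\mathcal F_{s,0}$. Consequently,
$$
B=\zeta-\sum_s\int_0^1\E(v_{[s]}|\mathcal F_{s,t})\,dt
$$
is a standard Gaussian array. We take $\mathbf T=\BB^{1/2}B$.

Fix a Haar functional $\chi$ of order $j$, with block $I$. Then
$$
\chi(\zeta-B)=\int_0^1\sum_\ell
\E\bigl(P_\ell\chi(v)\,|\,\mathcal F_{j-\ell,t}\bigr)\,dt .
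$$
The $\sigma$-field $\mathcal F_{s,t}$ is generated by functions of
$\Pi_s\zeta$ and of the independent bridges. So \eqref{stein} gives
\begin{equation}\label{Q}
\|\chi(\zeta-B)\|_p\ll\|\mathcal Q\chi(v)\|_p,\qquad
\mathcal Qf=\sum_\ell\E(P_\ell f\,|\,\Pi_{j-\ell}\zeta).
\end{equation}
We shall prove that
\begin{equation}\label{goal}
\|\mathcal Q\chi(v)\|_p\ll w\,2^{\delta(j-N)} .
\end{equation}
There are at most $2^{N-j}$ functionals of order $j$, and $1/p<\delta$.
Hence \eqref{haar}, \eqref{spread}, \eqref{Q} and \eqref{goal} imply the
lemma.

\emph{Step 3. An estimate in $L^2$.}
The residue classes $\omega$ modulo $2^u$, $u\ge0$, form a binary tree; we
write $|\omega|=u$. For $|\omega|\le N$, choose Gaussian arrays $g^\omega$,
independent of $(X,G)$, with covariance $2^{-|\omega|-1}\II$ on the whole
space of arrays. We choose them independent at each depth, each equal to
the sum of its children, with $g^o=g$. Put
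$$
\zeta^\omega=\widehat X^\omega+G\one_\omega+g^\omega,\qquad
v^\omega=\zeta^\omega-2g^\omega,
$$
and define $\mathcal Q^\omega$ as in \eqref{Q}, with $\zeta^\omega$ in place
of $\zeta$. We claim that
\begin{equation}\label{L2}
\|\mathcal Q^\omega\chi(v^\omega)\|_2\ll w\,2^{\delta(j-u-N)},
\qquad|\omega|=u\le j .
\end{equation}

Let $A=I\cap\omega$, so that $|A|\le2^{j-u+1}$. Fix $\ell$, put
$s=j-\ell$, and work in the range of $\Pi_s$. Consider
$$
Y=\Pi_s(\widehat X^A+G\one_A+g^\omega),\qquad
\Sigma=\tfrac12\,\Pi_s\one_A\Pi_s+2^{-u-1}\II .
$$
The vector $\Pi_s\zeta^\omega-Y$ is independent of $(Y,\chi(v^\omega))$. So
conditioning on $Y$ instead of $\Pi_s\zeta^\omega$ can only increase the
$L^2$ norm. The Gaussian part of $Y$ has covariance
$$
\Sigma-\cov\Pi_s(X\one_A)\succeq\Sigma/2+2^{-u}\II/4 .
$$
Hence $Y$ is distributed as $Y_0+\Gamma(\Sigma/2)$, where
$W_2(Y_0,\Gamma(\Sigma/2))$ is at most
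$$
w_s=\mathcal W\bigl(\Pi_s(X\one_A);2^{-u}/4\bigr)
+\|\Pi_s(X\one_A-\widehat X^A)\|_2 .
$$
If $f$ is the density of $Y$, Gaussian integration by parts gives
$\E(2\Pi_sg^\omega|Y)=-2^{-u}\nabla\log f(Y)$. Every block of length $2^j$
contains the proportion $2^{-u}$ of indices from $\omega$. Therefore
$P_\ell\chi\Sigma=2^{-u}P_\ell\chi$, and
$$
\E\bigl(P_\ell\chi(v^\omega)\,|\,Y\bigr)
=2^{-u}P_\ell\chi\bigl(\Sigma^{-1}Y+\nabla\log f(Y)\bigr).
$$
The operator $P_\ell\chi$ has norm at most $2^{(j+1)/2-\theta\ell}$. By
Lemma~\ref{fisher},
\begin{equation}\label{ws}
\|\mathcal Q^\omega\chi(v^\omega)\|_2^2\ll2^j\sum_s4^{\theta(s-j)}w_s^2 .
\end{equation}

To estimate $w_s$, apply Lemma~\ref{sum} to the tree
$2^{u/2}\Pi_s(X\one_{I\cap\omega'})$, indexed by the descendants $\omega'$
of $\omega$. For $h\le N$, the space $E_r$ with $r=N-h+1$ is the range of
$P_{h-s}\mathsf E_h$, and $u_r=h-u$. The covariance assumption holds
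because $\cov X\preceq\II/4$ and
$\mathsf E_h\one_{\omega'}\mathsf E_h=2^{-|\omega'|}\mathsf E_h$ for
$h\ge|\omega'|$. We obtain
\begin{equation}\label{ws2}
w_s^2\ll\sum_{h\le N}(N-h+1)^{c}
\Bigl(\tau_{s,h}+\sum_{u'\ge u}4^{\delta(u'-u)}\tau_{s,h,u'}\Bigr),
\end{equation}
with the following notation. Put $h_+=\max(h,0)$ and $k=2^{h-u'}$. For
$u'\le h$, Lemma~\ref{elem}(ii) allows us to take
$$
\tau_{s,h,u'}=2^{u-u'-h}\sum_Je^2\Bigl(P_{h-s}\sum_{i\in J}X_i;Kk\II\Bigr).
$$
Here $J$ runs over the partition of $A$ by the classes modulo $2^{u'}$ and
the blocks of length $2^h$. This partition does not depend on $s$, and
$|J|\le k$. For $u'>h$ we take
$$
\tau_{s,h,u'}=2^{u-u'-h_+}\sum_{i\in A}\E\|P_{h-s}X_i\|^2 .
$$
The second term of $w_s$ is accounted for by
$$
\tau_{s,h}=2^{-h_+}\sum_{i\in A}\E\|P_{h-s}X_i\|^2\,
\one\{\|\xi_i\|>\beta_{h_+}\}.
$$

Now $\sum_\ell4^{-\theta\ell}\|P_\ell y\|^2\le4\|\BB^{1/2}y\|^2$. If a
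vector is $Kk\BB$-subgaussian, then its images under $P_\ell\BB^{-1/2}$ are
$Kk\II$-subgaussian. So \eqref{H} for $u'\le h$, and the bound for $\tr\BB$
for $u'>h$, give
$$
\sum_s4^{-\theta(h-s)}\tau_{s,h,u'}\ll2^{j-2h}\,w^2\,4^{2\delta(h-u'-N)} .
$$
By \eqref{mom}, the same bound with $u'=u$ holds for $\tau_{s,h}$.
Substituting in \eqref{ws2} and \eqref{ws}, we get
$$
\|\mathcal Q^\omega\chi(v^\omega)\|_2^2\ll
w^2\sum_{h\le N}(N-h+1)^c\,4^{\delta(j-h)}\,4^{2\delta(h-u-N)}
\ll w^2\,4^{\delta(j-u-N)} .
$$
This proves \eqref{L2}.

\emph{Step 4. Passage to $L^p$.}
For $|\omega|=u\le j$ put
$$
f^\omega=\chi\bigl((X^{(j-u)}+G)\one_\omega-g^\omega\bigr),\qquad
a_u=\max_{|\omega|=u}\|\mathcal Q^\omega f^\omega\|_p,
$$
and $\lambda_u=w2^{\delta(j-u-N)}$. Then $f^o=\chi(v)$ and
$\beta_{j-u}\le\lambda_u$. By \eqref{mom},
$\|f^\omega-\chi(v^\omega)\|_2\ll\lambda_u$. So \eqref{L2} gives
$\|\mathcal Q^\omega f^\omega\|_2\ll\lambda_u$.

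Fix $u_0$. Suppose that $u+u_0\le j$, and let $\omega'$ run over the
descendants of $\omega$ of depth $u+u_0$. Rosenthal's inequality and
\eqref{mom} give $\|f^\omega-\sum f^{\omega'}\|_p\ll_{u_0}\lambda_u$. The
array $\zeta^\omega-\zeta^{\omega'}$ is independent of
$(\zeta^{\omega'},f^{\omega'})$, so that
$\mathcal Q^\omega f^{\omega'}
=\mathcal Q^\omega\mathcal Q^{\omega'}f^{\omega'}$. By \eqref{stein},
$\mathcal Q^\omega$ is bounded in $L^p$. The vectors
$\mathcal Q^{\omega'}f^{\omega'}$ are independent and centered. Applying
Rosenthal's inequality to them, we find that
$$
a_u\le c(p)\,2^{u_0/p}\,a_{u+u_0}+c(q,K,u_0)\,\lambda_u .
$$
Choose $u_0$ so that $c(p)2^{u_0/p}\le2^{\delta u_0-1}$. For $u>j-u_0$ we
have $a_u\ll\beta_0\le\lambda_u$ directly. Downward induction gives
$a_u\ll\lambda_u$ for all $u$. The case $u=0$ is \eqref{goal}.
\end{proof}

Lemma~\ref{main} will give Theorem~\ref{t2}. It is not enough for almost
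sure approximation, since $e_n/n^{1/\gamma}$ may tend to zero arbitrarily
slowly. We need a bound for the probability of failure which does not
involve $e_n$. The next lemma deals with the large eigenvalues.

\begin{lemma}\label{low}
Let $\xi_1,\dots,\xi_k$ be i.i.d.\ and centered. Suppose that
$\|\xi_1\|\le\beta$, $k\,\E\|\xi_1\|^q\le\beta^q$, $\cov\xi_1\preceq\BB$ and
$k\BB\succeq\beta^2\II$. Then $e(\sum\xi_i;32k\BB)\ll_q\beta$.
\end{lemma}

\begin{proof}
Put $x_i=(k\BB)^{-1/2}\xi_i$. For $r\ge0$, let $J_r$ be the set of those
$i$ for which $2^{-r-1}<\|\xi_i\|/\beta\le2^{-r}$, and let
$C_r=\sum_{i\in J_r}x_i\otimes x_i$. Then $\|x_i\|^2\le4^{-r}$ on $J_r$, and
$$
\sum_r\E C_r\preceq\II,\qquad\tr\E C_r\ll2^{rq},\qquad\E|J_r|^2\ll4^{rq}.
$$
Apply the matrix Bernstein inequality with intrinsic dimension
\cite[Theorem 7.3.1]{Tr}, bounding the variance by
$4^{-r}(\E C_r+y\otimes y)$ with a unit vector $y$. It shows that
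$$
\PP\bigl\{\|C_r-\E C_r\|>2^{1-r/2}\bigr\}\ll2^{rq}\exp(-2^{r-1}).
$$
Let $\epsilon_i$ be independent random signs. From $\sum\epsilon_i\xi_i$
delete every group $J_r$ for which the last event occurs. The deleted part
has $L^2$ norm $\ll\beta$. The remaining groups satisfy
$\sum C_r\preceq8\II$, so the remaining sum is $8k\BB$-subgaussian. It
remains to note that $\sum\xi_i\cx2\sum\epsilon_i\xi_i$.
\end{proof}

\begin{lemma}\label{smtail}
Let $\DD$ be positive definite and let $x\ge\rho_n$. The paths with $n$
independent steps $Z+\Gamma(15\DD)$ and $\Gamma(16\DD)$ can be coupled so
that their distance in $\|\cdot\|_*$ exceeds $c(q,K)\,x$ with probability
$\ll_{q,K}L_2(n,x)$.
\end{lemma}

\begin{proof}
Put $L=L_2(n,x)$, $t=L^{-1/(2q)}$, $\beta=x/t$ and $\BB=8\DD$. We may
assume that $t$ is large. The symbols $o(\cdot)$ refer to $t\to\infty$, and
are uniform in everything except $q$ and $K$.

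\emph{Step 1. Truncation.}
We have $L_2(n,\beta)\le t^qL=t^{-q}$. Outside an event of probability $2L$,
at most one of the $n$ copies of $Z$ exceeds $\beta$ in norm, and none
exceeds $x$. Let $\xi$ be the centered version of $Z\one\{\|Z\|\le\beta\}$,
with law $\mu$ and covariance $\CC\preceq\DD$. The centering of $n$ summands
amounts to at most $\beta$, and $n\tr(\DD-\CC)\le2\beta^2$. Hence we may
replace $Z$ by $\xi+\Gamma(\DD-\CC)$. Note that
$$
\|\xi\|\le2\beta,\qquad n\,\E\|\xi\|^q\le(2\beta)^q,\qquad
\tr\BB\ll\beta^2n^{-2/q}.
$$
Let $\mathbf Y$ and $\mathbf T$ be as in Lemma~\ref{main}, with $\xi_i$
distributed as $\xi$. Let $\mathbf T_0$ be an independent copy of
$\mathbf T$. We have to couple $\mathbf Y^+=\mathbf Y+\mathbf T_0$ with
$\mathbf T^+=\mathbf T+\mathbf T_0$.

By symmetrization and the contraction principle,
$\sum_{i\le r}\xi_i\cx4S_r$. If a law $\nu$ satisfies $\nu\le2\mu$, then its
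centered version is $\cx2\xi$, because $\mu$ is an equal mixture of $\nu$ and
another law. So Lemma~\ref{elem} verifies \eqref{H} for any such laws, with
$8K$ in place of $K$ and with $w\ll x$. Apply Lemma~\ref{main} with both
exponents equal to $p\ge q$. We obtain the following statement.
\begin{itemize}
\item[$(*)$] Consider $n'\le n$ independent summands which are centered
versions of laws $\nu_i\le2\mu$. Their smoothed path can be coupled with
the Gaussian path so that the error in $L^p$ is $\ll_p x(n'/n)^{1/q}+\beta$.
\end{itemize}

\emph{Step 2. An enlargement property.}
Let $\mathcal U$ be the unit ball of $\|\cdot\|_*$, and let
$\mathcal K=\{y:\|\BB^{-1/2}y\|\le1\}$. We claim that there is
$c_1=c_1(q,K)$ such that, for Borel sets $\mathcal B$,
\begin{equation}\label{blow}
\PP\{\mathbf Y\in\mathcal B\}\ge L\quad\Longrightarrow\quad
\PP\{\mathbf T\in\mathcal B+2t^{1/4}\mathcal K+c_1x\,\mathcal U\}\ge1/2 .
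\end{equation}
Let $Q$ be the law of $(\xi_1,\dots,\xi_n)$ given $\mathbf Y\in\mathcal B$.
Then $D(Q|\mu^n)\le H$, where $H=2q\log t$. Fix a perfect square
$M\asymp t^{1/(8q)}$.

We first approximate $Q$ by a law which is generated in at most $M$ rounds
of independent sampling. Assign the indices independently and uniformly to
sets $J_1,\dots,J_M$. Put $J_{<r}=J_1\cup\dots\cup J_{r-1}$. Let $d_r$ be
the conditional relative entropy, under $Q$, of $\xi_{J_r}$ given
$\xi_{J_{<r}}$, with respect to the product of the laws $\mu$. Let $d_r'$
be the sum of the corresponding entropies of the single variables $\xi_i$,
$i\in J_r$. Both are averaged over the assignment.

The chain rule gives $\sum d_r\le H$. Conditioning on more variables
increases relative entropy. So $d_r$ is at most $M^{-1}$ times the sum,
over all $i$, of the averaged entropies of $\xi_i$ given
$\xi_{J_{<r+1}\setminus\{i\}}$. For $r<M$, the latter quantity equals
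$d'_{r+1}$. Thus $\sum_{r\le r_0}(d_r-d_r')\le d_{r_0}$ for every $r_0$.
Choose $r_0>M-\sqrt M$ with $d_{r_0}\le H/\sqrt M$, and put
$J=J_{<r_0+1}$.

For $i\in J_r$, let $\mu_i$ be the conditional $Q$-law of $\xi_i$ given
$\xi_{J_{<r}}$. Let $\widehat Q$ be the law of $\xi_J$ obtained by sampling,
in round $r\le r_0$, the variables $\xi_i$, $i\in J_r$, independently from
the laws $\mu_i$. The average of $D(Q_J|\widehat Q)$ is
$\sum_{r\le r_0}(d_r-d'_r)$. We can therefore fix an assignment for which
$$
D(Q_J|\widehat Q)\le4H/\sqrt M,\qquad n-|J|\le4n/\sqrt M .
$$
By Pinsker's inequality, $Q_J$ and $\widehat Q$ differ by $o(1)$ in total
variation. The $Q$-mean of $\sum_{i\in J}D(\mu_i|\mu)$ is at most $H$. In
any round in which the inequality
\begin{equation}\label{ent}
\sum_{i\in J_r}D(\mu_i|\mu)\le H^2
\end{equation}
fails, replace the laws $\mu_i$ by $\mu$. This changes $\widehat Q$ by
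$o(1)$, and now \eqref{ent} always holds.

Let $\mathbf N$ be an independent path with steps $\Gamma(\BB-\CC)$ on $J$
and $\Gamma(\BB)$ outside $J$. Apply $(*)$, with a large $p$, to the steps of
$\mathbf Y$ outside $J$. They can be replaced by Gaussian steps with error
at most $x$, except with probability $L^2$. With $Q$-probability at least
$1-2L$, we have $\PP\{\mathbf Y\in\mathcal B\,|\,\xi_J\}\ge2L^2$. For such
values of $\xi_J$,
$$
\PP\{\xi\one_J+\mathbf N\in\mathcal B+x\,\mathcal U\,|\,\xi_J\}\ge L^2 .
$$
From now on let $\xi_J$ have the law $\widehat Q$. The Gaussian
isoperimetric inequality gives
\begin{equation}\label{hit}
\PP\{\xi\one_J+\mathbf N\in\mathcal B+x\,\mathcal U+t^{1/4}\mathcal K\}=1-o(1).
\end{equation}

It remains to couple $\xi\one_J+\mathbf N$ with $\mathbf T$. Put
$\eta=t^{-1/4}$ and $f_i=d\mu_i/d\mu$. Let $\eta\varphi_i$ be the function
$(f_i-1)\one\{|f_i-1|\le\eta/2\}$, centered with respect to $\mu$. Then
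$|\varphi_i|\le1$. Since $f\log f-f+1\gg\min\{(f-1)^2,|f-1|\}$, we have
\begin{equation}\label{phi}
\eta\int|f_i-1-\eta\varphi_i|\,d\mu+\eta^2\int\varphi_i^2\,d\mu
\ll D(\mu_i|\mu).
\end{equation}
Put $\nu_i=(1+\varphi_i)\mu$. Let $R$ contain each index of $J$
independently with probability $\eta$. In each round, first sample $\xi_i'$
from $\nu_i$ if $i\in R$, and from $\mu$ otherwise. Then obtain $\xi_i$ from
$\xi_i'$ by a maximal coupling of $(1+\eta\varphi_i)\mu$ and $\mu_i$. This
produces the law $\widehat Q$. By \eqref{ent} and \eqref{phi},
$$
\E\sum_{i\in J}\|\xi_i-\xi_i'\|\ll\beta MH^2/\eta=o(x).
$$

Let $a_i$ and $\CC_i$ be the mean and the covariance of $\nu_i$. Bessel's
inequality gives
$$
\|\BB^{-1/2}a_i\|^2+\beta^{-2}\|(\CC_i-\CC)\BB^{-1/2}\|_\HS^2
\ll\int\varphi_i^2\,d\mu .
$$
The mean of the sum of these integrals over $R\cap J_r$ is $\ll H^2/\eta$.
Since $MH^2/\eta=o(t^{1/2})$, the path $a\one_R$ lies in $t^{1/4}\mathcal K$
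with probability $1-o(1)$.

In round $r$, condition on $R$ and on the earlier rounds. By \eqref{root}
and Doob's inequality, the steps of $\mathbf N$ on $R\cap J_r$ can be replaced
by $\Gamma(\BB-\CC_i)$, with mean error $\ll\beta H/\sqrt\eta$. Then $(*)$
replaces the steps $\xi_i'-a_i+\Gamma(\BB-\CC_i)$, $i\in R\cap J_r$, by steps
$\Gamma(\BB)$, with mean error $\ll x\eta^{1/q}+\beta$. Summed over all
rounds, these errors are $o(x)$.

Given $R$ and the earlier rounds, the new Gaussian steps have a fixed law,
and they are independent of the other steps of the same round. Hence,
given $R$, the steps now form an independent family. Those indexed by
$J\setminus R$ are distributed as the steps of $\mathbf Y$, and the others
are Gaussian. A last application of $(*)$ gives a coupling in which
$$
\E\|\xi\one_J+\mathbf N-a\one_R-\mathbf T\|_*\ll x .
$$
Together with \eqref{hit}, this proves \eqref{blow}.

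\emph{Step 3. The large eigenvalues.}
Let $P$ be the spectral projection of $n\BB$ for $(x\beta,\infty)$. For
$4n/t\le k\le n$, Lemma~\ref{low} gives
$e(\sum_{i\le k}P\xi_i;32k\BB)\ll\beta$. For smaller $k$ we use the bound
$\ll x(k/n)^{1/q}$ from Step~1. Thus the vectors $P\xi_i$ satisfy the
assumptions of Lemma~\ref{main} with both exponents equal to $4q^2$, with
$32K$ in place of $K$, and with $w\ll xt^{-1/(2q)}$. By Markov's
inequality, there is a coupling such that
\begin{equation}\label{lowc}
\PP\{\|P\mathbf Y^+-P\mathbf T^+\|_*>x\}\ll t^{-2q}=L .
\end{equation}

\emph{Step 4. Conclusion.}
Let $\mathcal A$ be a nonempty closed set of paths, and let $\phi$ be the
distance to $\mathcal A$ in $\|\cdot\|_*$. Put
$$
\bar\phi(y)=\E\phi\bigl(Py+(\II-P)\mathbf T^+\bigr),\qquad
F=|\phi-\bar\phi| .
$$
The function $F$ is $2$-Lipschitz. Gaussian concentration, applied
conditionally on $P\mathbf T^+$, gives
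\begin{equation}\label{gc}
\PP\{F(\mathbf T^+)>x\}\le2e^{-t/4}.
\end{equation}
Put $c_2=2c_1+1$. We claim that $\PP\{F(\mathbf Y^+)>c_2x\}<2L$. Otherwise
\eqref{blow} applies to the set
$$
\mathcal B=\bigl\{y:\PP\{F(y+\mathbf T_0)>c_2x\}\ge L\bigr\}.
$$
For $y\in\mathcal B+2t^{1/4}\mathcal K+c_1x\,\mathcal U$, the Cameron--Martin
formula and the Cauchy--Schwarz inequality give
$\PP\{F(y+\mathbf T_0)>x\}\ge L^2e^{-4\sqrt t}$. Hence
$\PP\{F(\mathbf T^+)>x\}\ge L^2e^{-4\sqrt t}/2$, which contradicts
\eqref{gc} for large $t$.

Using the claim, \eqref{lowc} and \eqref{gc} in turn, we obtain
\begin{align*}
\PP\{\mathbf Y^+\in\mathcal A\}
&\le\PP\{\bar\phi(\mathbf Y^+)\le c_2x\}+2L\\
&\le\PP\{\bar\phi(\mathbf T^+)\le(c_2+1)x\}+O(L)\\
&\le\PP\{\phi(\mathbf T^+)\le(c_2+2)x\}+O(L).
\end{align*}
Since $\mathcal A$ is arbitrary, the Strassen--Dudley theorem gives the
required coupling.
\end{proof}

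\begin{proof}[Proof of Theorems \ref{t2} and \ref{t3}]
Projection on the first $d$ eigenvectors of $\DD$ does not increase $\rho_n$
or $L_\gamma$. For fixed $n$, the contribution of the other coordinates
tends to zero as $d\to\infty$, in $L^\gamma$ and in probability
respectively. So we may assume that $\dim\mathbf H<\infty$ and that $\DD$ is
positive definite.

We have to remove the Gaussian smoothing. Let $\Delta_m^*$ denote the error
of a coupling of $m$ steps $Z+\Gamma(15\DD)$ with $m$ steps $\Gamma(16\DD)$.
Divide $30m$ summands into $m$ consecutive groups of $30$. Replace the first
$15$ summands of all groups by Gaussian vectors, using a construction for
$15m$ summands. Then treat the other $15$ positions one at a time, using
the Gaussian summands for smoothing and comparing the paths only at the
ends of the groups. Gluing these couplings, we get a construction with
\begin{equation}\label{double}
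\Delta_{30m}\le\Delta_{15m}'+\sum_{r=1}^{15}\Delta_{m,r}^*
+30\max_{j\le30m}\bigl(\|X_j\|+\|Y_j\|\bigr).
\end{equation}
Here $\Delta'_{15m}$ and $\Delta^*_{m,r}$ are distributed as $\Delta_{15m}$
and $\Delta_m^*$. If $n>15$, choose $N$ with $15\cdot2^N<n\le30\cdot2^N$,
and iterate \eqref{double} for $m=m_i=2^{N-i}$, $i=0,\dots,N$. For at most
$15$ summands, the error is bounded by a maximum of the same type as in
\eqref{double}.

For any $y>0$,
\begin{equation}\label{trace}
\tr\DD\le2y^2\bigl(L_2(m,y)/m\bigr)^{2/q}\quad\text{if }L_2(m,y)\le1 .
\end{equation}

For Theorem~\ref{t2}, put $x_i=x2^{-i/q}$. Then $\rho_{m_i}\le x_i$ and
$L_\gamma(m_i,x_i)\le1$. By \eqref{trace} and Lemma~\ref{elem}(iii),
Lemma~\ref{main} applies with $\BB=16\DD$ and $w\asymp x_i$. Thus
$\|\Delta^*_{m_i}\|_\gamma\ll x_i$. The maximum in \eqref{double} satisfies
the same bound, by the inequality $L_\gamma(m_i,x_i)\le1$ and \eqref{trace}.
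Summation over $i$ gives $\|\Delta_n\|_\gamma\ll x$. To get \eqref{sak},
take $x=\max\{\rho_n,n^{1/\gamma}\|Z\|_\gamma\}$.

For Theorem~\ref{t3}, we may assume that $L=L_2(n,x)\le1$. Put
$x_i=x2^{-i/(2q)}$. Then $\rho_{m_i}\le x_i$ and
$L_2(m_i,x_i)\le2^{-i/2}L$. By Lemma~\ref{smtail}, \eqref{trace} and
Markov's inequality of order $q$, the terms added at the $i$th step are
$\ll x_i$ outside an event of probability $\ll2^{-i/2}L$. It remains to sum
over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are clear. If (a) holds,
then $\|X_n\|=O(n^{1/\gamma})$ a.s., so that $\E\|Z\|^\gamma<\infty$ by the
Borel--Cantelli lemma. Then (d) holds with $A_n=T_n$.

Assume (d), with a constant $K_0\ge1$, and take $q=2\gamma$. Suppose that
a vector coincides at each sample point with one of two
$K_0n\DD$-subgaussian vectors. By the tail characterization of subgaussian
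variables, its centered version is $Kn\DD$-subgaussian, where $K$ is an
absolute multiple of $K_0$. Define $e_n$ and $\rho_n$ with this $K$, and put
$y_n=\max_{k\le n}e_kk^{-1/\gamma}$. Then $\rho_n\le n^{1/\gamma}y_n$.

Realize $A_n$ together with the construction of \eqref{sak}. For $z>0$,
approximate $S_n$ by $A_n$ on the event
$\{\|S_n-A_n\|\le zn^{1/\gamma}\}$, and by $T_n$ on its complement. Let
$\pi_n(z)$ be the probability of this complement. Centering and H\"older's
inequality give
$$
e_nn^{-1/\gamma}\le z+c\,\pi_n(z)^{1/2-1/\gamma}\,(y_n+\|Z\|_\gamma).
$$
For a suitable $z$ and all large $n$, the coefficient of $y_n$ is at most
$1/2$. Hence $y_n$ is bounded. Since $\pi_n(z)\to0$ for every $z>0$, the
same inequality now gives $e_n=o(n^{1/\gamma})$. As $q>\gamma$, it follows
that $\rho_n=o(n^{1/\gamma})$.

By dominated convergence, $L_\gamma(n,zn^{1/\gamma})\to0$ for every $z>0$.
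So Theorem~\ref{t2} gives (b). Next,
$$
\sum_NL_2(2^N,2^{N/\gamma})\ll_\gamma\E\|Z\|^\gamma .
$$
Hence there are $z_N\to0$ such that the numbers $x_N=z_N2^{N/\gamma}$
satisfy $x_N\ge\rho_{2^N}$ and $\sum_NL_2(2^N,x_N)<\infty$. Apply
Theorem~\ref{t3} independently to consecutive blocks of lengths $2^N$. By
the Borel--Cantelli lemma, the error in the $N$th block is a.s.\ at most
$cx_N$ for all large $N$. This gives (a).

For the version with $O$, the boundedness of $y_n$ is all that is needed,
and $z_N$ is taken to be constant.
\end{proof}

\section{Examples}

Below, $Z_m$ are the coordinates of $Z$ in an eigenbasis of $\DD$.
\medskip

{\bf Example 1.} Let $Z$ be $K\DD$-subgaussian for some $K$. Then $e_n=0$
for all $n$. For every $\gamma>2$ there is a construction with
$\Delta_n=o(n^{1/\gamma})$ a.s., however slowly the eigenvalues decrease.
\medskip

{\bf Example 2.} Let the $Z_m$ be independent and symmetric, with values
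$0$ and $\pm\lambda_m$. Then
\begin{equation}\label{lat}
W_2^2(S_n,T_n)\asymp\sum_m\min\{n\sigma_m^2,\lambda_m^2\}.
\end{equation}
The upper bound is the one-dimensional case of \cite[Theorem 2.1]{FSWW},
applied to each coordinate. The lower bound holds, as in \cite{GZ},
because the $m$th coordinate of $S_n$ lies in $\lambda_m\mathbf Z$. Thus the
almost sure rate $o(n^{1/\gamma})$ is attainable if and only if
$\E\|Z\|^\gamma<\infty$ and the sum in \eqref{lat} is $o(n^{2/\gamma})$.

In particular, let $\lambda_m=1$ and $\sigma_m^2=m^{-b}$, where $b>1$. All
moments of $\|Z\|$ are finite, and the sum in \eqref{lat} has order
$n^{1/b}$. Theorem~\ref{t2}, with both exponents equal to
$\max\{\gamma,2b\}$, gives
\begin{equation}\label{gap}
\inf\E\Delta_n^\gamma\asymp_{b,\gamma}n^{\gamma/(2b)},\qquad\gamma\ge2 .
\end{equation}
This is the order of the lower bound in \cite[Section 3]{GZ}. The upper
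bound of Example~3 of that paper is close to $n^{\gamma/4}$ for large $b$
and $\gamma$. By Theorem~\ref{t1}, the almost sure rate $O(n^{1/(2b)})$ is
attainable, and $o(n^{1/(2b)})$ is not.

By \cite[Theorem 2.1]{FSWW}, the upper bound in \eqref{lat}, with
$\lambda_m=1$, holds also for every vector with $\|Z\|\le1$. So the upper
bound in \eqref{gap} and the almost sure rate $O(n^{1/(2b)})$ hold for all
such vectors with $\sigma_m^2\ll m^{-b}$, whatever the dependence between
their coordinates.
\medskip

{\bf Example 3.} Let $Z_m=m^{-b/2}w_m(U)$, where $1<b<2$, the variable $U$
is uniform on $[0,1]$, and $w_1,w_2,\dots$ are the nonconstant Walsh
functions in Paley's order. We show that, for $K=2$,
\begin{equation}\label{walsh}
e_n\asymp_b n^{1-b/2}.
\end{equation}
Let $U_1,\dots,U_n$ be the sample, and let $\bar S$ be the sequence of the
normalized coordinates $\sum_iw_m(U_i)$.

For $d=2^r-1$, the vector of the first $d$ coordinates of $\bar S$ takes at
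most $\binom{n+d}n$ values. By \eqref{gibbs}, a $2n\II$-subgaussian function
$A$ of this vector satisfies $\E\|A\|^2\le4n\log\binom{n+d}n$. This is at
most $nd/4$ if $d/n$ exceeds an absolute constant. Taking such a
$d\asymp n$, we get $e_n\ge\sigma_d\sqrt{nd}/2\gg n^{1-b/2}$.

For the upper bound, pass to the Haar basis within each group of
coordinates $2^r\le m<2^{r+1}$. Suppose that a dyadic interval of length
$2^{-r}$ contains $\nu$ sample points. Given the first $r$ digits of all the
points, the corresponding coefficient of $\bar S$ is $2^{r/2}$ times a sum
of $\nu$ independent signs. Delete this coefficient if $\nu>2n2^{-r}$.
Successive conditioning shows that the remaining sequence is
$2n\II$-subgaussian. By the binomial tail bound,
$$
e_n^2\ll\sum_{r\ge0}n\,2^{r(1-b)}\exp(-c\,n2^{-r})\ll_b n^{2-b},
$$
which proves \eqref{walsh}.

Consequently $\inf\E\Delta_n^\gamma\asymp_{b,\gamma}n^{\gamma(1-b/2)}$ for
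all $\gamma\ge2$. For $\gamma>2$, the almost sure rate $o(n^{1/\gamma})$ is
attainable if and only if $b>2-2/\gamma$. Now replace the Walsh functions
by the Rademacher functions. The operator $\DD$, the norm $\|Z\|$ and the
law of each coordinate are unchanged. By Example~1, the rate
$o(n^{1/\gamma})$ becomes attainable for every $\gamma$. Hence no criterion
stated in terms of these characteristics alone can be both necessary and
sufficient.

\end{document}
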